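# Optimal Best-of-Both-Worlds Bounds for Bandits with a Free Observation using Stability-Penalty Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that may inspect one arm per round without paying its loss can keep its stochastic regret bounded. Known bounds that combine this with adversarial robustness lose polynomial factors in the number of arms $K$: up to $\sqrt K$ for a known loss range, and about $K^3$ for an unknown range $\varepsilon$. Thune and Seldin (2018) asked whether the latter dependence can be improved without harming the worst-case guarantee. We show that neither factor is needed. Our algorithm knows neither $\varepsilon$ nor the horizon $T$, has adversarial regret $O(\varepsilon\sqrt{KT})$, and has stochastic regret $O(\varepsilon^2\max_m m/\Delta_{(m)})$, where $\Delta_{(m)}$ is the $m$-th smallest positive gap. Multiple optimal arms add only $O(K\varepsilon)$. A lower bound shows that, for a unique optimal arm, this is the best guarantee that is monotone in the gaps, up to a universal constant. The main tool is real-time stability-penalty matching with a regularizer that needs no log-barrier.

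**Keywords:** limited advice, decoupled bandits, best-of-both-worlds, stability-penalty matching

## 1 Introduction

We study a $K$-armed bandit problem in which the learner chooses two arms in round $t$. It *plays* $I_t$ and pays $\ell_{t,I_t}$, and it *probes* $J_t$ and sees $\ell_{t,J_t}$ at no cost. In *prediction with limited advice* (Seldin et al., 2014), the played loss is also seen. In *decoupled bandits* (Avner et al., 2012), it is not. The goal is a small pseudo-regret
$$R_T=\max_{a\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,a})\Big].$$

The probe does not improve the worst-case rate $\sqrt{KT}$, but it helps on easy data in two ways. The stochastic regret can be independent of $T$. With limited advice, the regret can also scale with the effective range $\varepsilon$, the largest difference between two losses of the same round. The second property is impossible with ordinary bandit feedback (Gerchinovitz and Lattimore, 2016).

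Thune and Seldin (2018) obtained both properties with one algorithm. Their stochastic bound is $O(K^3\varepsilon^2\sum_{i:\Delta_i>0}1/\Delta_i)$, and they left open whether its dependence on $K$ can be reduced while keeping the adversarial guarantee. For decoupled bandits with losses in $[0,1]$, the best stochastic bound we know for a best-of-both-worlds (BOBW) algorithm is $O\big(\sqrt{K\sum_{i:\Delta_i>0}\Delta_i^{-2}}\big)$ (Jin et al., 2023). We determine the optimal rate in both models.

Our starting point is stability-penalty matching (SPM), a rule of Ito et al. (2024) for tuning follow-the-regularized-leader (FTRL). Suppose round $t$ contributes a stability term $z_t/\beta_t$ and a penalty term $(\beta_{t+1}-\beta_t)h_t$. SPM equates them by setting
$$\beta_{t+1}=\beta_t+\frac{z_t}{\beta_th_t}.\tag{1}$$
Nguyen et al. (2025) introduced *real-time* SPM, where $z_t$ is computed from the loss actually observed. This gives bounds for ordinary bandits that are data-dependent, BOBW and optimal in $T$. It is a natural tool for an unknown range. However, they control large values of $z_t$ with a log-barrier that costs order $K\ln T$, which a bounded-regret guarantee cannot afford.

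### 1.1 Main Contributions and Techniques

Let $\Delta_{\min}=\Delta_{(1)}\le\Delta_{(2)}\le\cdots$ be the positive gaps, and define
$$H=\sum_m\frac1{\Delta_{(m)}},\qquad W=\max_m\frac m{\Delta_{(m)}}.$$
Then $W\le H\le\sqrt{K\sum_m\Delta_{(m)}^{-2}}$. For $\Delta_{(m)}=m/K$, these three quantities have orders $K$, $K\ln K$ and $K^{3/2}$. Table 1 compares the bounds.

- Section 2 applies real-time SPM to the $\ell_{2/3}$ quasi-norm. With a suitable probing distribution, $z_t/h_t$ is a constant times the squared observation, and no log-barrier is needed. An exact integral identity then relates the total penalty to $H$.
- Section 3 gives a simple scale-free algorithm with adversarial regret $O(\varepsilon\sqrt{KT})$ and stochastic regret $O(\varepsilon^2H)$. It also tolerates corruption.
- Section 4 improves $H$ to $W$ for i.i.d. losses, allows multiple optimal arms, and gives the matching lower bound.

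**Table 1.** Regret bounds up to constants. Earlier results assume losses in $[0,1]$, and their lower-order terms are omitted. "Ties" indicates whether several arms may be optimal.

| Result | Feedback | Stochastic | Adversarial | Adapts to $\varepsilon$? | Ties? |
|---|---|---|---|---|---|
| Thune and Seldin (2018) | limited advice | $K^3\varepsilon^2H$ | $\varepsilon\sqrt{KT\ln K}$ | ✓ | ✓ |
| Rouyer and Seldin (2020) | decoupled | $\sqrt{KH/\Delta_{\min}}$ | $\sqrt{KT}$ | × | × |
| Jin et al. (2023) | decoupled | $\sqrt{K\sum_m\Delta_{(m)}^{-2}}$ | $\sqrt{KT}$ | × | ✓ |
| Kim et al. (2026) | decoupled | $K/\Delta_{\min}$ | $\sqrt{KT}$ | × | × |
| **Theorem 4** | both | $\varepsilon^2H$ | $\varepsilon\sqrt{KT}$ | ✓ | × |
| **Theorem 5** | both | $\varepsilon^2W+K\varepsilon$ | $\varepsilon\sqrt{KT}$ | ✓ | ✓ |
| **Theorem 8** (lower bound) | both | $\varepsilon^2W$ | | | |

Appendix A discusses related work and the origins of the techniques.

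### 1.2 Problem Setup

Let $K\ge2$, let $\mathcal P$ be the probability simplex on $[K]$, and let $e_i$ be the $i$-th basis vector. The notations $\lesssim$ and $O(\cdot)$ hide universal constants, which we do not optimize.

Let $\mathcal F_{t-1}$ be the history before round $t$. The vector $\ell_t\in\mathbb R^K$ may depend on $\mathcal F_{t-1}$, but is conditionally independent of the learner's randomization in round $t$. We treat the two feedback models together by defining:

- **Limited advice:** $x_t=\ell_t-\ell_{t,I_t}\mathbf 1$ and $\varepsilon_t=\max_{i,j}|\ell_{t,i}-\ell_{t,j}|$.
- **Decoupled:** $x_t=\ell_t$ and $\varepsilon_t=\|\ell_t\|_\infty$.

In both models, $x_t-\ell_t$ is a multiple of $\mathbf 1$, and $\varepsilon_t/2\le\|x_t\|_\infty\le\varepsilon_t$. Our algorithms use only the observation $X_t=x_{t,J_t}$, and may choose $J_t=I_t$.

We assume $\varepsilon_t\le\varepsilon$ almost surely for an unknown $\varepsilon>0$. Let $\sigma\le\varepsilon$ be such that $\sigma^2$ bounds $\mathbb E[(\ell_{t,i}-\ell_{t,j})^2\mid\mathcal F_{t-1}]$ (limited advice) or $\mathbb E[\ell_{t,i}^2\mid\mathcal F_{t-1}]$ (decoupled) for all $t,i,j$.

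The *adversarial regime* makes no further assumption. In the *stochastic regime*, the vectors $\ell_t$ are i.i.d., possibly with dependent coordinates, and $\Delta_i=\max_j\mathbb E[\ell_{t,i}-\ell_{t,j}]\le2\varepsilon$. We write $U=\{i:\Delta_i=0\}$ and $u=|U|$, and exclude the trivial case $u=K$.

**Definition 1** (Zimmert and Seldin, 2021). Let $C\ge0$ and let $\Delta\in[0,\infty)^K$ have exactly one zero entry. A $(\Delta,C,T)$ *self-bounding constraint* holds if $R_T\ge\mathbb E\sum_{t=1}^T\Delta_{I_t}-C$.

This covers stochastic losses with a unique optimal arm and their adversarially corrupted versions.

## 2 Real-Time Stability-Penalty Matching with a Quasi-Norm Regularizer

For $w\in\mathcal P$, let $N(w)=(\sum_iw_i^{2/3})^{3/2}\in[1,\sqrt K]$. For every positive vector $y$, Hölder's inequality gives
$$N(w)\le\Big(\sum_iy_i^{-2}\Big)^{1/2}\langle y,w\rangle,\tag{2}$$
with equality when $w_i\propto y_i^{-3}$. Our FTRL potential is
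$$\Phi(L,\beta)=\min_{w\in\mathcal P}\{\langle L,w\rangle-\beta(N(w)-1)\}.$$

For $\beta>0$, there is a unique $\lambda<\min_iL_i$ such that the numbers $p_i=\beta^2/(L_i-\lambda)^2$ sum to one. By (2) with $y=L-\lambda\mathbf 1$, the minimum value and the minimizer $q$ satisfy
$$\Phi(L,\beta)=\lambda+\beta,\qquad q_i=N(q)\,p_i^{3/2},\qquad N(q)=\Big(\sum_jp_j^{3/2}\Big)^{-1}.\tag{3}$$
Fix $k\in\arg\max_ip_i$, and define the penalty $h$ and the probing distribution $\pi$ by
$$h=N(q)-1,\qquad\pi_k=\frac13+\frac1{3K},\qquad\pi_i=\frac{p_i}{3(1-p_k)}+\frac1{3K}\quad(i\ne k).\tag{4}$$
We call $(p,q,h,\pi)$ the quantities *associated with* $(L,\beta)$. For $(L,\beta)=(0,0)$, we take $p$ and $q$ uniform and use (4).

The next lemma, proved in Appendix B, bounds stability and penalty together for every outcome of the probe.

**Lemma 2.** Let $\beta>0$, and let $(p,q,h,\pi)$ be associated with $(L,\beta)$. Let $\delta\ge0$, $\beta'=\beta+\delta$ and $x\in\mathbb R$ satisfy
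$$576x^2\le\delta\beta',\qquad80K\delta\le\beta'.\tag{5}$$
Then for every $i\in[K]$, the vector $\hat\ell=(x/\pi_i)e_i$ satisfies
$$\Phi(L+\hat\ell,\beta')\ge\Phi(L,\beta)+\langle q,\hat\ell\rangle-2h\delta.$$

We may therefore take $z_t=576h_tX_t^2$ as the real-time stability term. Rule (1) becomes $\beta_{t+1}=\beta_t+576X_t^2/\beta_t$, which involves no inverse probabilities.

The regret will be controlled by $\sum_th_t(\beta_{t+1}-\beta_t)$. We treat this sum as an integral over $\beta$. For a gap vector with $u\ge1$ zero entries and for $b,s\ge0$, define
$$\Gamma(b)=\max_{w\in\mathcal P}\{N(w)-\sqrt u-b\langle\Delta,w\rangle\},\qquad F(s)=\sum_{i:\Delta_i>0}(1+s\Delta_i)^{-2}.$$
The function $\Gamma$ is nonincreasing. Taking $w$ uniform on $U$ shows that it is nonnegative.

**Lemma 3.** For every measurable $f\ge0$,
$$\int_0^\infty f(b)\Gamma(b)\,db=\int_0^\infty\int_{\sqrt u}^{\sqrt{u+F(s)}}f(sy)\,y\,dy\,ds.$$
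In particular, $\int_0^\infty\Gamma(b)\,db=H/2$.

*Proof.* By (3) with $(L,\beta)=(b\Delta,1)$, the number $\sqrt u+\Gamma(b)$ is the positive solution $y$ of $\sum_i(y+b\Delta_i)^{-2}=1$. The left-hand side of the claim is thus the integral of $f(b)$ over
$$\Big\{(b,y):b>0,\ y>\sqrt u,\ \sum_i(y+b\Delta_i)^{-2}>1\Big\}.$$
Substituting $b=sy$ turns the last condition into $y^2<u+F(s)$. For $f=1$, the result is $\frac12\int_0^\infty F(s)\,ds=H/2$. ∎

## 3 Application I: Scale-Free BOBW Bounds with the Sum of Inverse Gaps

Algorithm 1 follows (1) unless the observation is too large for (5). In that case it raises $\beta$ directly to the new scale.

> **Algorithm 1: Real-time SPM with a free observation.**
> Set $L_0=0$ and $\beta_1=0$. For $t=1,2,\dots$:
> 1. Compute $(p_t,q_t,h_t,\pi_t)$ associated with $(L_{t-1},\beta_t)$.
> 2. Independently draw $I_t\sim q_t$ and $J_t\sim\pi_t$, and observe $X_t$.
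> 3. Set $\hat\ell_t=(X_t/\pi_{t,J_t})e_{J_t}$ and $L_t=L_{t-1}+\hat\ell_t$.
> 4. If $215\sqrt K|X_t|\le\beta_t$ (a *regular* round), set $\beta_{t+1}=\beta_t+576X_t^2/\beta_t$, with $0/0=0$. Otherwise (a *jump*), set $\beta_{t+1}=430\sqrt K|X_t|$.

**Theorem 4.** In both feedback models and for all $T\ge1$, Algorithm 1 satisfies both of the following bounds.

- In the adversarial regime:
$$R_T\lesssim\min\Big\{\varepsilon\sqrt{KT},\ \sqrt{K\,\mathbb E\textstyle\sum_{t=1}^T\varepsilon_t^2}+K\varepsilon\Big\}.$$
- Under a $(\Delta,C,T)$ self-bounding constraint:
$$R_T\lesssim\sigma^2H+\sigma\sqrt{CH}+K\varepsilon.$$

In the stochastic regime with $u=1$, we have $H\ge W\ge(K-1)/(2\varepsilon)$. The second bound is then $O(\varepsilon^2H)$. The rate $\varepsilon\sqrt{KT}$ is optimal for $T\ge K$ (Thune and Seldin, 2018, Theorem 2).

### 3.1 Proof Sketch for Theorem 4

The observations that cause jumps grow geometrically, so all jumps together cost $O(K\varepsilon)$. By Lemma 2, a regular round costs at most $2h_t(\beta_{t+1}-\beta_t)$. The adversarial bound follows from $h_t\le\sqrt K$.

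For the second bound, we use $h_t\le\Gamma(\eta\beta_t)+\eta\beta_t\langle\Delta,q_t\rangle$ with a free parameter $\eta$. After multiplication by $\beta_{t+1}-\beta_t$, the first term sums to at most $H/\eta$ by Lemma 3. The SPM rule turns the second into $576\eta X_t^2\langle\Delta,q_t\rangle$, which is absorbed into the regret. Appendix C gives the full proof.

## 4 Application II: The Optimal Dependence on the Gaps

The quantity $H$ can exceed $W$ by a factor of order $\ln K$ when the gaps are spread over many scales. Such instances contain many good arms, and finding one of them is easier than finding the best. Exploiting this gives our main result.

**Theorem 5.** In both feedback models and for all $T\ge1$, Algorithm 2, using Algorithm 3 as its recommender, satisfies both of the following bounds.

- In the adversarial regime: $R_T\lesssim\varepsilon\sqrt{KT}$.
- In the stochastic regime, with any number of optimal arms: $R_T\lesssim\varepsilon^2W+K\varepsilon$. If the optimal arm is unique, then $R_T\lesssim\varepsilon^2W$.

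A *recommender* is a procedure that probes arms one at a time and always holds a recommended arm, which it updates only after its own probes. In the stochastic regime, its *cost* is the expected sum, over all its probes, of the gap of the arm recommended just before that probe.

Algorithm 2 combines an arbitrary recommender with Algorithm 1. The mixing weight is also tuned by real-time SPM.

> **Algorithm 2: Making a recommender robust.**
> Set $\rho=K^{-4}$ and $\kappa_1=0$. For $t=1,2,\dots$:
> 1. Obtain $q_t,\pi_t$ from Algorithm 1 and draw $A_t\sim q_t$. Let $B_t$ be the recommended arm.
> 2. Let $\alpha_t=\min\{1,\rho\exp(-\sum_{s<t}g_s/\kappa_t)\}$, or $\alpha_t=\rho$ if $\kappa_t=0$. Play $A_t$ with probability $\alpha_t$, and $B_t$ otherwise.
> 3. Set $g_t=0$ and independently draw $\tau_t$ uniformly from $\{1,2,3\}$.
>    - If $\tau_t=1$, probe $J_t\sim\pi_t$ and update Algorithm 1.
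>    - If $\tau_t=2$, toss a fair coin. Either probe $A_t$ and set $g_t=X_t$, or probe $B_t$ and set $g_t=-X_t$.
>    - If $\tau_t=3$, give the probe to the recommender.
> 4. If $2|g_t|\le\kappa_t$, set $\kappa_{t+1}=\kappa_t+g_t^2/\kappa_t$, with $0/0=0$. Otherwise, set $\kappa_{t+1}=4|g_t|$.

**Lemma 6.** With any recommender, Algorithm 2 has $R_T\lesssim\varepsilon\sqrt{KT}$. In the stochastic regime, $R_T\le3\cdot\mathrm{cost}+O(\varepsilon^2/\Delta_{\min})$, where the cost is that of the recommender within Algorithm 2.

> **Algorithm 3: A recommender.**
> Let $n_0=120K$. Run epochs indexed by $n=2n_0,4n_0,8n_0,\dots$. During each epoch, recommend the output of the preceding one (initially arm 1). Epoch $n$ is as follows.
> 1. Make $n$ uniform probes, and let $M$ be twice the largest absolute observation. If $M=0$, output arm 1 and end the epoch. Otherwise, clip each later observation of the epoch to $[-M,M]$, and denote the result by $\bar X$.
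> 2. Generate candidates $o_1,\dots,o_5$ by running (a)–(c) five times.
>    - **(a)** Set $L=0$ and $\beta_s=20Ms^{3/2}$. For $s=n_0,\dots,n-1$, take $q_s,h_s,\pi_s$ associated with $(L,\beta_s)$, probe $J\sim\pi_s$, and add $\hat\ell_s=(s\bar X/\pi_{s,J})e_J$ to $L$. Let $\bar p$ be the vector $p$ associated with the final $(L,\beta_n)$.
>    - **(b)** Draw independent $\xi_j\sim\mathrm{Exp}(1)$. Set $\omega_j=\bar p_j\xi_j^{-1/2}+(1+\xi_j/\bar p_j)^{-2}$, $\Omega=\sum_j\omega_j$ and $c_j=\sqrt{\Omega/\omega_j}$.
>    - **(c)** Reset $L=0$ and use $\beta_s=34M\sqrt s$. For $s=n,\dots,2n-1$, take $q_s,h_s,\pi_s$ associated with $(L+2\beta_{s+1}c,\beta_s)$, probe $J\sim\pi_s$, and add $\hat\ell_s=(\bar X/\pi_{s,J})e_J$ to $L$. Draw the candidate from $\frac1n\sum_{s=n}^{2n-1}q_s$.
> 3. Repeat $n$ times: choose $k\in[5]$ uniformly, probe $o_k$, and add $\bar X$ to score $k$ (initially zero). Output a candidate with the smallest score.

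**Lemma 7.** In the stochastic regime, Algorithm 3 has cost $O(\varepsilon^2W+K\varepsilon)$ within Algorithm 2.

Theorem 5 follows from Lemmas 6 and 7, which are proved in Appendix D.

Step (a) weights late observations heavily, so an epoch pays little for arms that are easy to discard. It produces a distribution $\bar p$ that gives every good arm substantial mass. Step (b) boosts these masses at random, so that among many good arms one is likely to be strongly favored. Step (c) has small regret against favored arms. The five repetitions make the final error decay fast enough to be summed over epochs.

### 4.1 A Lower Bound for Every Gap Profile

**Theorem 8.** Let $0<d_1\le\dots\le d_{K-1}\le\varepsilon/4$. For every algorithm, in either feedback model, there is a stochastic instance with losses in $\{0,\varepsilon\}$, a unique optimal arm and $\Delta_{(m)}\ge d_m$ for all $m$, such that
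$$R_T\ge\frac{\varepsilon^2}{256}\max_m\frac m{d_m}\qquad\text{for all }T\ge K\varepsilon^2/d_1^2.$$
This holds even if the algorithm knows $\varepsilon$ and $d$.

The proof, a standard change of measure, is in Appendix E.

**Remark 9.** For large $T$, the minimax regret over instances with $\Delta_{(m)}\ge d_m$ for all $m\le K-1$ is therefore $\Theta(\varepsilon^2\max_mm/d_m)$. One adversarially robust algorithm attains it for all profiles $d$ at once. Consequently, no bound that is nonincreasing in each gap can improve on Theorem 5 by more than a constant at any such profile. We do not claim optimality on each individual instance.

## 5 Conclusion and Future Works

Real-time SPM with a quasi-norm regularizer answers the question of Thune and Seldin (2018) and gives the optimal monotone gap dependence for decoupled bandits. Adapting to the range and to the regime costs only a constant factor. We do not know whether $W$ can replace $H$ under a general self-bounding constraint, or whether the additive $K\varepsilon$ is needed when many arms are optimal. The case of several free probes per round is also left for future work.

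## Appendix A. Related Works

**Free observations.** The question answered here is stated after Theorem 3 of Thune and Seldin (2018) and again in their discussion. Rouyer and Seldin (2020) obtained bounded BOBW regret for decoupled bandits using the $2/3$-Tsallis entropy and a deterministic learning rate. The relation $p\propto q^{2/3}$ between exploration and exploitation comes from their work. Jin et al. (2023) sharpened their bound and removed the uniqueness assumption. Kim et al. (2026) gave a perturbation-based algorithm and named SPM learning rates for it as a future direction. For purely stochastic bandits with occasional free observations, Degenne et al. (2018) proved bounds governed by $H$ up to logarithmic factors.

**Techniques.** Tuning by the observed stability, and accounting separately for rounds where the learning rate jumps, follow Nguyen et al. (2025) and Ito et al. (2024). The vector $p$ has the form of the Tsallis-INF distribution (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). The proof of Lemma 2 shifts a barrier in the manner of Batson et al. (2012). Charging unexpectedly large observations to a running maximum is in the spirit of Cutkosky (2019).

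Algorithm 2 builds on the asymmetric aggregation of Even-Dar et al. (2008) and Sani et al. (2014). Their constant regret to one expert costs $\sqrt{T\ln T}$ against the other. We avoid this logarithm because Algorithm 1 itself eventually stops making mistakes. The benefit of having many good arms was studied, up to logarithmic factors, by Katz-Samuels and Jamieson (2020) and Zhao et al. (2023). Step (b) of Algorithm 3 is a smooth version of their subsampling idea.

## Appendix B. Proofs for Section 2

*Proof of Lemma 2.* Write $N=N(q)$, $\theta=h/N=1-\sum_jp_j^{3/2}$ and $d_j=\hat\ell_j-\langle q,\hat\ell\rangle$. Using (3) and $\sum_jp_j^{3/2}\le\sqrt{p_k}$, we have
$$q_k\ge p_k,\qquad1-p_k\le2\theta,\qquad N\sum_jp_j^2=\sum_jq_j\sqrt{p_j}\le\sqrt{p_k}.\tag{6}$$

**Two bounds on $d$.** We claim that
$$\sqrt{p_j}\,|d_j|\le\tfrac32\sqrt K|x|\ \text{ for all }j,\qquad\sum_jp_j^2d_j^2\le36\theta x^2.\tag{7}$$
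Note that $d_i=(1-q_i)x/\pi_i$, and $d_j=-q_ix/\pi_i$ for $j\ne i$. Moreover,
$$\sqrt{p_j}\,q_i=\sqrt{p_i}\,Np_i\sqrt{p_j}\le\sqrt{p_i}\,q_k\le\sqrt{p_i}.$$
Thus $\sqrt{p_j}|d_j|\le\sqrt{p_i}|x|/\pi_i$ for all $j$. The first claim follows from $\pi_i\ge(p_i+1/K)/3\ge\frac23\sqrt{p_i/K}$.

For the second claim, there are two cases.

- If $i\ne k$, then (6) gives $q_i^2\sum_jp_j^2\le p_i^2\,Np_i\sqrt{p_k}\le p_i^2$. Hence $\sum_jp_j^2d_j^2\le2x^2p_i^2/\pi_i^2\le18(1-p_k)^2x^2$.
- If $i=k$, then $\sum_jp_j^2d_j^2\le9x^2[(1-q_k)^2+\sum_{j\ne k}p_j^2]\le18(1-p_k)^2x^2$.

Since $(1-p_k)^2\le2\theta$, this proves (7).

**Shifting the barrier.** Let $\mu=\lambda+\langle q,\hat\ell\rangle-(1+\theta)N\delta$ and $y_j=L_j+\hat\ell_j-\mu$. Since $L_j-\lambda=\beta/\sqrt{p_j}$,
$$y_j=\frac{\beta'}{\sqrt{p_j}}(1+v_j),\qquad\text{where }\ \beta'v_j=\sqrt{p_j}\,d_j+\delta\big((1+\theta)N\sqrt{p_j}-1\big).$$
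Condition (5) gives $\sqrt K|x|\le\beta'/214$ and $\delta\le\beta'/80$. So $v_j\ge-1/2$ by (7), and in particular $y_j>0$.

Because $\sum_jp_j^{3/2}d_j=\langle q,d\rangle/N=0$, we have $\beta'\sum_jp_jv_j=\theta\delta$. By (6),
$$\sum_jp_j\big((1+\theta)N\sqrt{p_j}-1\big)^2=(1+\theta)^2\Big(N^2\sum_jp_j^2-1\Big)+\theta^2\le4h+\theta^2\le5\sqrt K\theta.$$
Combining this with (7) and (5) gives
$$\beta'^2\sum_jp_jv_j^2\le2\theta\big(36x^2+5\sqrt K\delta^2\big)\le\theta\delta\beta'/4.$$
For $v\ge-1/2$, we have $(1+v)^{-2}=1-2v+v^2\frac{3+2v}{(1+v)^2}\le1-2v+8v^2$. Therefore
$$\sum_j\frac{\beta'^2}{y_j^2}=\sum_j\frac{p_j}{(1+v_j)^2}\le1-\frac{2\theta\delta}{\beta'}+\frac{2\theta\delta}{\beta'}=1.$$
Now (2) yields $\beta'N(w)\le\langle y,w\rangle$ for all $w\in\mathcal P$. It follows that
$$\Phi(L+\hat\ell,\beta')\ge\mu+\beta'=\lambda+\beta+\langle q,\hat\ell\rangle-2h\delta.$$
By (3), this is the claim. ∎

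## Appendix C. Proofs for Section 3

*Proof of Theorem 4.* Let $\delta_t=\beta_{t+1}-\beta_t\ge0$, and let $\mathcal R$ be the set of regular rounds $t\le T$ with $\beta_t>0$. A regular round with $\beta_t=0$ has $X_t=0$ and changes nothing. Every round in $\mathcal R$ satisfies (5) and $\delta_t\le\beta_t$, because $80\cdot576<215^2$.

In a jump, $\langle w-q_t,\hat\ell_t\rangle\ge-3K|X_t|$ and $\delta_t(N(w)-1)\le430K|X_t|$ for all $w\in\mathcal P$. Hence
$$\Phi(L_t,\beta_{t+1})\ge\Phi(L_{t-1},\beta_t)+\langle q_t,\hat\ell_t\rangle-433K|X_t|.$$
The value of $|X_t|$ more than doubles from one jump to the next, so its sum over jumps is at most $2\varepsilon$.

We telescope, using Lemma 2, $\Phi(0,0)=0$ and $\Phi(L_T,\beta_{T+1})\le L_{T,a}$. For every arm $a$,
$$\sum_{t=1}^T\langle q_t-e_a,\hat\ell_t\rangle\le2\sum_{t\in\mathcal R}h_t\delta_t+866K\varepsilon.\tag{8}$$
We have $\mathbb E[\hat\ell_t\mid\mathcal F_{t-1},\ell_t,I_t]=x_t$ and $\langle q_t-e_a,x_t\rangle=\langle q_t-e_a,\ell_t\rangle$. So the expectation of the left-hand side of (8) is the regret against $a$.

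**Adversarial regime.** For $t\in\mathcal R$, $\beta_{t+1}^2-\beta_t^2\le3\beta_t\delta_t=1728X_t^2$. Summing from the last jump gives
$$\beta_{T+1}^2\le430^2K\varepsilon^2+1728\sum_{t=1}^TX_t^2.\tag{9}$$
Since $\sum_{\mathcal R}h_t\delta_t\le\sqrt K\beta_{T+1}$, Jensen's inequality yields $R_T\lesssim\sqrt{K\,\mathbb E\sum_t\varepsilon_t^2}+K\varepsilon$. This is $O(\varepsilon\sqrt{KT})$ for $T\ge K$. For $T<K$, use $R_T\le2\varepsilon T$.

**Self-bounding constraint.** Here $u=1$. For $\eta>0$ and $t\in\mathcal R$, the definition of $\Gamma$ gives
$$h_t\delta_t\le\Gamma(\eta\beta_t)\delta_t+576\eta X_t^2\langle\Delta,q_t\rangle.$$
For $b\in[\beta_t,\beta_{t+1}]$ we have $b/2\le\beta_t$. By monotonicity and Lemma 3,
$$\sum_{t\in\mathcal R}\Gamma(\eta\beta_t)\delta_t\le\int_0^\infty\Gamma(\eta b/2)\,db=H/\eta.$$
Also $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le\sigma^2$ and $\mathbb E\sum_t\langle\Delta,q_t\rangle\le R_T+C$. Thus (8) implies
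$$R_T\le2H/\eta+1152\eta\sigma^2(R_T+C)+866K\varepsilon.$$
Taking the infimum over $\eta$ gives $R_T\le96\sigma\sqrt{H(R_T+C)}+866K\varepsilon$. Solving for $R_T$ completes the proof. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 6

**The mixing weight.** Let $D(\alpha,\alpha')=\alpha\ln(\alpha/\alpha')-\alpha+\alpha'$ and $\psi(\alpha)=D(\alpha,\rho)\ge0$. Direct minimization gives
$$\min_{\alpha\ge0}\{\alpha z+D(\alpha,\alpha')\}=\alpha'(1-e^{-z}).\tag{10}$$
Taking $z=-1$ shows that $\psi(\alpha)\ge\alpha-2\rho$.

The weight $\alpha_t$ attains $\Psi_t=\min_{\alpha\in[0,1]}\{\alpha\sum_{s<t}g_s+\kappa_t\psi(\alpha)\}$. Suppose $\kappa_t>0$ and $z=g_t/\kappa_t\in[-1/2,1/2]$, so that $\kappa_{t+1}-\kappa_t=\kappa_tz^2$. First-order optimality of $\alpha_t$, the lower bound on $\psi$ and (10) give
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\ge\kappa_t\min_{\alpha\ge0}\{\alpha z+D(\alpha,\alpha_t)+z^2\psi(\alpha)\}\\&\ge\kappa_t\alpha_t(1-e^{-z-z^2})-2\rho(\kappa_{t+1}-\kappa_t)\\&\ge\alpha_tg_t-2\rho(\kappa_{t+1}-\kappa_t).\end{aligned}$$
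The last step uses $e^{-z-z^2}\le1-z$ for $z\le1/2$ (Cesa-Bianchi et al., 2007).

If $2|g_t|>\kappa_t$, then $\Psi_{t+1}-\Psi_t\ge\min\{0,g_t\}\ge\alpha_tg_t-|g_t|$. The values $|g_t|$ in these rounds more than double each time, so they sum to at most $2\varepsilon$. Rounds with $\kappa_t=g_t=0$ change nothing. Hence
$$\sum_{t\le T}\alpha_tg_t\le\Psi_{T+1}+2\rho\kappa_{T+1}+2\varepsilon.$$
As in (9), $\kappa_{T+1}^2\le16\varepsilon^2+3T\varepsilon^2$, so $\kappa_{T+1}\le5\varepsilon\sqrt T$. Bounding $\Psi_{T+1}$ by the objective at $\alpha=0$ and at $\alpha=1$ gives
$$\sum_{t\le T}\alpha_tg_t\le15K^{-4}\varepsilon\sqrt T+2\varepsilon,\qquad\sum_{t\le T}(\alpha_t-1)g_t\le20\varepsilon\sqrt T\ln K+2\varepsilon.\tag{11}$$
Now $\mathbb E[g_t\mid\mathcal F_{t-1},\ell_t,A_t,I_t]=(\ell_{t,A_t}-\ell_{t,B_t})/6$. Six times the expectations of the two sums in (11) are therefore the learner's excess losses over $(B_t)$ and over $(A_t)$, respectively.

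**Adversarial regime.** An observation equal to zero leaves Algorithm 1 unchanged. So its copy inside Algorithm 2 behaves as if run on the vectors $\mathbb 1\{\tau_t=1\}x_t$. Inequalities (8) and (9) still hold, and the expectation of the left-hand side of (8) is one third of the regret of $(A_t)$. That regret is thus $O(\varepsilon\sqrt{KT})$. The second bound in (11) and $\ln K\le\sqrt K$ prove the first claim.

**Stochastic regime.** Fix $i^*\in U$ and $i\notin U$. The increments of $L_{t,i}-L_{t,i^*}$ lie in $[-3K\varepsilon,3K\varepsilon]$ and have conditional mean $\Delta_i/3$. By the Azuma–Hoeffding inequality,
$$\mathbb P\big(L_{t,i}-L_{t,i^*}\le t\Delta_i/6\big)\le\exp\Big(-\frac{t\Delta_i^2}{648K^2\varepsilon^2}\Big)\lesssim\Big(\frac{K\varepsilon}{\Delta_i\sqrt t}\Big)^3.$$
Outside this event, (3) and $\lambda<L_{t,i^*}$ give $q_{t+1,i}\le\sqrt K\big(6\beta_{t+1}/(t\Delta_i)\big)^3$. By (9), $\beta_{t+1}\lesssim\varepsilon\sqrt{Kt}$. Multiplying by $\Delta_i$ and summing over $i$, we get
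$$\mathbb E\Delta_{A_{t+1}}\lesssim\frac{K^4\varepsilon^3}{\Delta_{\min}^2t^{3/2}}.$$

Let $T_0=\lceil K^8\varepsilon^2/\Delta_{\min}^2\rceil$. Then $\sum_{t>T_0}\mathbb E\Delta_{A_t}\lesssim\varepsilon^2/\Delta_{\min}$. Apply the first bound in (11) up to round $\min\{T,T_0\}$, and use $\Delta_{I_t}\le\Delta_{A_t}+\Delta_{B_t}$ afterwards. Since $\Delta_{\min}\le2\varepsilon$,
$$R_T\le\sum_{t\ge1}\mathbb E\Delta_{B_t}+O(\varepsilon^2/\Delta_{\min}).$$
Finally, $\tau_t$ is independent of $B_t$, so $\sum_t\mathbb E\Delta_{B_t}=3\sum_t\mathbb E[\mathbb 1\{\tau_t=3\}\Delta_{B_t}]=3\cdot\mathrm{cost}$. ∎

### D.2 Proof of Lemma 7

The algorithms are invariant under positive scaling of the losses. We may therefore assume $\varepsilon=1/124$, so that $M\le1/62$, and prove that the cost is $O(W+K)$.

Condition on the sequence $(\tau_t)$. At each probe of the recommender, the loss vector is a fresh sample. Given the past, this vector, the played arm and the probed arm are independent.

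For nonempty $S\subseteq[K]$, let $\Delta_S=\max_{j\in S}\Delta_j$. Define
$$G_n=\frac1n\int_0^{\sqrt n}b^2\Gamma(b)\,db,\qquad D_n=\min_S\{n\Delta_S+|S|^{-1/4}G_n\},$$
$$\chi_n=\min\{n^{-1/2},\ n^{-5/4}\Delta_{\min}^{-3/2}\}.$$

Fix an epoch $n$, and condition on the history through its step 1. Let $\zeta_n=\mathbb E[(\varepsilon'-M)_+\mid M]$, where $\varepsilon'$ is an independent copy of $\varepsilon_1$. We will show that the output $f_n$ of the epoch satisfies, conditionally,
$$\mathbb E\Delta_{f_n}\lesssim\zeta_n+K^2/n^2+\chi_n+D_n/n.\tag{12}$$

If $M=0$, all gaps are at most $2\zeta_n$, and (12) holds. Suppose $M>0$. Clipping changes each coordinate of $x_t$ by at most $(\varepsilon_t-M)_+$. So the clipped vector $\bar x$ satisfies
$$\big|\mathbb E[\bar x_i-\bar x_j\mid\text{past}]-(\Delta_i-\Delta_j)\big|\le2\zeta_n.\tag{13}$$
We first analyze one run of (a)–(c), with candidate $o$. All bounds for this run hold conditionally on the history before it.

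**Step (a).** The increment $\delta_s=\beta_{s+1}-\beta_s$ lies between $30M\sqrt s$ and $30M\sqrt{s+1}\le31M\sqrt s$. Thus
$$\delta_s\beta_{s+1}\ge600M^2s^2,\qquad\frac{\delta_s}{\beta_{s+1}}\le\frac{3}{2(s+1)}\le\frac1{80K},\qquad2\delta_s\le\sqrt s.$$
So Lemma 2 applies with $x=s\bar X$. Initially $\Phi(0,\beta_{n_0})\ge-\sqrt K\beta_{n_0}$. At the end, (3) gives $\beta_n\bar p_j^{-1/2}=L_j-\Phi(L,\beta_n)+\beta_n$. Telescoping and applying (13),
$$\beta_n\mathbb E\bar p_j^{-1/2}\le\beta_n+\sqrt K\beta_{n_0}+\sum_{s=n_0}^{n-1}\mathbb E\big[s(\Delta_j+2\zeta_n)+2h_s\delta_s-s\langle\Delta,q_s\rangle\big].$$
By the definition of $\Gamma$, $h_s\le\sqrt u+\Gamma(\sqrt s)+\sqrt s\langle\Delta,q_s\rangle$. Hence
$$2h_s\delta_s-s\langle\Delta,q_s\rangle\le2\sqrt u\,\delta_s+\sqrt s\,\Gamma(\sqrt s).$$
Monotonicity gives $\sqrt s\,\Gamma(\sqrt s)\le\int_{s-1}^s\sqrt{2v}\,\Gamma(\sqrt v)\,dv$, and these integrals sum to $O(nG_n)$.

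Put $\nu=M/\sqrt n$ and $r_n=\zeta_n+K^2/n^2+G_n/n$. Dividing by $n^2$, we obtain for every arm $j$
$$\nu\,\mathbb E\bar p_j^{-1/2}\lesssim\Delta_j+\nu\sqrt u+r_n.\tag{14}$$

**Step (b).** Condition on $\bar p$. Since $\mathbb E\xi_j^{-1/2}<2$ and $\mathbb E(1+\xi_j/\bar p_j)^{-2}\le\bar p_j$, we have $\mathbb E\Omega\le3$.

The first term of $\omega_j$ gives $\min_{j\in S}c_j\le\Omega^{1/2}(\min_{j\in S}\xi_j/\bar p_j^2)^{1/4}$. The inner minimum is exponential with rate $\sum_{j\in S}\bar p_j^2$. The Cauchy–Schwarz and Jensen inequalities yield
$$\mathbb E\big[\min_{j\in S}c_j\mid\bar p\big]\le\sqrt3\Big(\sum_{j\in S}\bar p_j^2\Big)^{-1/4}\le\sqrt3\,|S|^{-5/4}\sum_{j\in S}\bar p_j^{-1/2}.\tag{15}$$

The second term of $\omega_j$ gives $\min_{j\in U}c_j\le\Omega^{1/2}(1+Y)$. Here $Y=\min_{j\in U}\xi_j/\bar p_j$ is exponential with rate $P=\sum_{j\in U}\bar p_j\le1$, so $\mathbb E(1+Y)^2\le5/P^2$. The same two inequalities give
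$$\mathbb E\big[\min_{j\in U}c_j\mid\bar p\big]\le\frac4P,\qquad P^{-1/2}\le u^{-3/2}\sum_{j\in U}\bar p_j^{-1/2}.\tag{16}$$

**Step (c).** Now
$$\delta_s\beta_{s+1}\ge\frac{\beta_{s+1}^2-\beta_s^2}2=578M^2,\qquad\frac{\delta_s}{\beta_{s+1}}\le\frac1{s+1}\le\frac1{80K},$$
so Lemma 2 applies with $x=\bar X$. Since $\sum_jc_j^{-2}=1$, inequality (2) gives $\langle c,w\rangle\ge N(w)$ on $\mathcal P$.

Let $L^{(s)}$ be the value of $L$ before iteration $s$, and let $V_s=\Phi(L^{(s)}+2\beta_sc,\beta_s)$. Then $V_n\ge0$. Evaluating the objective defining $V_s$ at $q_s$ shows that
$$\Phi(L^{(s)}+2\beta_{s+1}c,\beta_s)\ge V_s+2\delta_s\langle c,q_s\rangle\ge V_s+2h_s\delta_s.$$
Lemma 2 now gives $V_{s+1}\ge V_s+\langle q_s,\hat\ell_s\rangle$. Since $V_{2n}\le L_j^{(2n)}+2\beta_{2n}c_j$, we get $\sum_s\langle q_s-e_j,\hat\ell_s\rangle\le2\beta_{2n}c_j$ for every $j$. By (13),
$$\mathbb E[\Delta_o\mid\bar p,\xi]\le2\zeta_n+\min_j\{\Delta_j+97\nu c_j\}.\tag{17}$$

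**The best candidate.** Let $\Delta'=\min_{k\in[5]}\Delta_{o_k}$. Which of the following cases holds is determined by $M$.

- Suppose $\nu\sqrt u\le r_n$. For every $S$, inequalities (14), (15) and (17) give
$$\mathbb E\Delta'\le\mathbb E\Delta_{o_1}\lesssim\zeta_n+\Delta_S+|S|^{-1/4}r_n.$$
Hence $\mathbb E\Delta'\lesssim\zeta_n+K^2/n^2+D_n/n$.

- Suppose $\nu\sqrt u>r_n$. Then (14) and (16) give $\mathbb EP^{-1/2}\lesssim1$. By (16), (17) and Jensen's inequality,
$$\mathbb E\sqrt{\Delta_o}\le\mathbb E\sqrt{2\zeta_n+388\nu/P}\lesssim\sqrt{\zeta_n+n^{-1/2}}.$$
Apply Markov's inequality conditionally to each of the five runs. For all $y>0$,
$$\mathbb P(\Delta'\ge y)\lesssim\min\{1,(\zeta_n/y)^{5/2}\}+\min\{1,(ny^2)^{-5/4}\}.$$
Every positive gap is at least $\Delta_{\min}$, so we may replace $y$ by $\max\{y,\Delta_{\min}\}$ on the right. Integrating over $y$ gives $\mathbb E\Delta'\lesssim\zeta_n+\chi_n$.

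**Step 3.** Condition on the history through step 2, and suppose $\Delta_{o_k}>2\Delta'+4\zeta_n$. Consider the difference between score $k$ and the score of a best candidate. Its increments lie in $[-1,1]$, and by (13) they have conditional mean at least $\Delta_{o_k}/10$. By Azuma–Hoeffding, score $k$ is smallest with probability at most $\exp(-n\Delta_{o_k}^2/200)$. Therefore
$$\mathbb E\Delta_{f_n}\le2\mathbb E\Delta'+4\zeta_n+5\sup_{y\ge\Delta_{\min}}ye^{-ny^2/200}\lesssim\mathbb E\Delta'+\zeta_n+\chi_n.$$
This proves (12).

**Summing over epochs.** Epoch $n$ uses at most $12n$ probes. The first epoch thus costs $O(K)$, and $f_n$ is recommended for at most $24n$ probes. With sums running over the epoch indices,
$$\mathrm{cost}\lesssim K+\sum_n\big(n\,\mathbb E\zeta_n+K^2/n+n\chi_n+D_n\big).$$
We have $\sum_nK^2/n\lesssim K$. Splitting at $n=\Delta_{\min}^{-2}$ gives two geometric series, so $\sum_nn\chi_n\lesssim1/\Delta_{\min}\le W$. Lemmas 10 and 11 below bound the other two sums. ∎

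### D.3 Technical Lemmas

**Lemma 10.** $\sum_nn\,\mathbb E\zeta_n\le2K\varepsilon$.

*Proof.* Suppose the $s$-th probe of step 1 occurs in round $t$. Let $Z_s=\varepsilon_t$ if it hits the first coordinate maximizing $|x_{t,i}|$, and let $Z_s=0$ otherwise. The $Z_s$ are i.i.d., each distributed as $\varepsilon_1$ times an independent $\mathrm{Bernoulli}(1/K)$ variable. Since $\|x_t\|_\infty\ge\varepsilon_t/2$, we have $M\ge Z_n^*:=\max_{s\le n}Z_s$.

Extend $(Z_s)$ to an infinite i.i.d. sequence, and put
$$a_s=\mathbb E(Z_{s+1}-Z_s^*)_+=\mathbb EZ_{s+1}^*-\mathbb EZ_s^*.$$
Then $\mathbb E\zeta_n\le Ka_n$. The sequence $(a_s)$ is nonincreasing, does not depend on the epoch, and has sum at most $\varepsilon$. Hence $na_n\le2\sum_{n/2<s\le n}a_s$. These ranges are disjoint for different epochs, which proves the claim. ∎

**Lemma 11.** $\sum_nD_n\lesssim W$.

*Proof.* For $m\le K-u$, let $T_m=W/(m\Delta_{(m)})$. This sequence is decreasing. We first show that
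$$\sum_{n>T_m}G_n\le W\big(5+2\ln(um)\big).\tag{18}$$
Because the epoch indices double, exchanging sum and integral and applying Lemma 3 gives
$$\sum_{n>T_m}G_n\le2\int_0^\infty\min\Big\{1,\frac{b^2}{T_m}\Big\}\Gamma(b)\,db\le\int_0^\infty F(s)\min\Big\{1,\frac{s^2(u+F(s))}{T_m}\Big\}\,ds.$$
From $\Delta_{(i)}\ge i/W$ we get $F(s)\le\sum_{i\ge1}(1+si/W)^{-2}\le W/s$. Split the last integral at $s_0=1/(um\Delta_{(m)})$ and $s_1=1/\Delta_{(m)}$.

- On $(0,s_0]$, both $sF(s)$ and $su$ are at most $W$. This part is at most $2W^2s_0/T_m\le2W$.
- On $[s_0,s_1]$, the integral is at most $W\ln(um)$.
- On $[s_1,\infty)$, the integral is at most $\sum_i[\Delta_{(i)}(1+s_1\Delta_{(i)})]^{-1}$. The terms with $i\le m$ sum to at most $W(1+\ln m)$. A term with $i>m$ is at most $\min\{1/\Delta_{(m)},\,\Delta_{(m)}W^2/i^2\}$. Comparison with an integral bounds the sum of these terms by $2W$.

This proves (18).

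Let $\bar m$ be the largest power of two not exceeding $K-u$, and set $T_{2\bar m}=0$. Then (18) also holds for $m=2\bar m$, because
$$\sum_nG_n\le2\int_0^\infty\Gamma(b)\,db=H\le W(1+\ln(2\bar m)).$$

We now choose the set $S$ in $D_n$. For $n>T_1$, take $S=U$. For $T_{2m}<n\le T_m$ with $m\in\{1,2,4,\dots,\bar m\}$, take $U$ together with the $m$ best suboptimal arms. Over this range of $n$, the terms $n\Delta_S$ sum to at most $2T_m\Delta_{(m)}=2W/m$. Also $|S|^{-1/4}\le(um)^{-1/8}$. By (18),
$$\sum_nD_n\le W\,\frac{5+2\ln u}{u^{1/4}}+W\sum_{m=1,2,4,\dots}\Big(\frac2m+\frac{5+2\ln(2um)}{(um)^{1/8}}\Big).$$
Each summand is $O(m^{-1/16})$ uniformly in $u$, so the total is $O(W)$. ∎

## Appendix E. Proof of the Lower Bound in Theorem 8

By scaling, assume $\varepsilon=1$. Let the learner see both the played and the probed loss, which can only help it. Choose $m$ maximizing $m/d_m$.

All losses are independent Bernoulli variables. Under the reference instance $0$, arms $1,\dots,m+1$ have mean $1/2$, and arm $i+1$ has mean $1/2-d_m+d_i$ for each $i>m$. Instance $j\in[m+1]$ lowers the mean of arm $j$ to $1/2-d_m$. Its unique optimal arm is $j$, and its sorted gaps are $\max\{d_i,d_m\}\ge d_i$.

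Let $T_0=\lceil(m+1)/(64d_m^2)\rceil\le K/d_1^2$. Let $\mathbb P_j$ be the law of $(I_1,\dots,I_{T_0})$ under instance $j$. These plays depend on at most $2(T_0-1)$ observed losses. Each observation of arm $j$ contributes $-\frac12\ln(1-4d_m^2)\le4d_m^2$ to the divergence between instances $0$ and $j$. The chain rule and data processing give
$$\frac1{m+1}\sum_{j=1}^{m+1}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{8(T_0-1)d_m^2}{m+1}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$.

Consequently, for some $j$, the expected fraction of the first $T_0$ rounds in which arm $j$ is played under instance $j$ is at most $\frac1{m+1}+\frac14\le\frac34$. On that instance, for every $T\ge T_0$,
$$R_T\ge\frac{d_mT_0}4\ge\frac m{256\,d_m}.\qquad∎$$
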